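# On the Fundamental Impossibility of Truthful Compression in Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model passes what its components know through a residual stream that has fewer coordinates than their knowledge. This paper shows that such compression is incompatible with truthful reporting. We work in Karpowicz's auction of ideas and let the value a component attaches to an answer depend on what the others know. Let $N$ be the total dimension of that knowledge, $D$ the width of the stream, $V$ the vocabulary size, and $s$ the number of free entries in the transfer account. For an open dense set of valuations, a truthful mechanism must ignore all of the knowledge unless
$$\min\{D,V-1\}+s\ge N.$$
The stream may be computed by any finite network and read by any measurable decoder. Neither optimality nor conservation is assumed. If the components write additively, then $D\ge N$ is necessary under every accounting rule and for every vocabulary, so superposition alone produces the impossibility. The obstruction persists under approximate truthfulness. The bound is exact: once it is met, generic analytic valuations admit strictly truthful mechanisms locally. Requiring the transfers to balance costs exactly one dimension.

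## 1 Introduction

Knowledge in a language model is spread over many components, and an answer has to be assembled from their contributions. Karpowicz (2025) asked whether this assembly is itself a source of hallucination. In his auction of ideas, components report private knowledge and a mechanism returns a response together with a list of transfers. He showed that, for contested knowledge, truthfulness, conservation, participation and optimality cannot all hold.

Two questions remain. The first concerns shared knowledge. The auction theorem assumes private values, so that a component's valuation depends on its own state alone. The results for correlated forecasts and for transformers use stipulated accounts, which leaves room for escape by other accounting. The second concerns architecture. That paper proposes superposition, the packing of many features into few dimensions, as a structural cause of the impossibility, and leaves the proposal as a hypothesis.

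We answer both within the auction model. When valuations are interdependent, compression conflicts with truthfulness alone, and we determine exactly how much an accounting rule can help.

### 1.1 An Example

Two heads hold states $(\alpha_1,\alpha_2)$ and $(\beta_1,\beta_2)$ and choose between two tokens. Their values for the second token are $v_1=\alpha_1+\alpha_2$ and $v_2=\beta_1+\beta_2$. The single number $\phi=v_1+v_2$ is enough to aggregate them. Select the token when $\phi>0$, and Groves transfers make honest reporting optimal.

Now let the weight of the first head's second feature depend slightly on the other head:
$$v_1=\alpha_1+(1+\gamma\beta_1)\alpha_2,\qquad \gamma\ne0.$$
Suppose the token has probability $g(\phi)$ for a smooth $g$. A truthful transfer can exist only if its mixed derivatives in $\alpha_1,\alpha_2$ agree, which gives $\gamma\beta_1g'(\phi)=0$. So $g$ is constant.

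One might try a nonlinear stream, a deeper network, a discontinuous decoder or a larger vocabulary. For generic valuations none of these helps while the stream stays this narrow.

### 1.2 The Main Result

> **Theorem (stated informally).** For generic interdependent valuations, a truthful mechanism either ignores what its components know or keeps every dimension of it. The response distribution and the transfer account together need as many coordinates as the knowledge has, and that many are locally enough.

For $n$ components and a sufficiently large vocabulary, the least width is as follows.

| Accounting rule | $s$ | Least width of the stream |
|---|---|---|
| Unrestricted transfers | $n$ | $N-n$ |
| Conservation, $\sum_i p_i=0$ | $n-1$ | $N-n+1$ |
| No transfers | $0$ | $N$ |
| Any rule, with additive writes | any | $N$ |

### 1.3 Paper Organization

Sections 2 and 3 describe earlier work and our contributions. Section 4 sets up the framework. Section 5 proves the Impossibility Theorem, Section 6 applies it to transformers, and Section 7 shows that the threshold is exact. Sections 8 and 9 discuss its scope and conclude.

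## 2 Related Work

### 2.1 Hallucination and Private Knowledge

Kalai and Vempala (2024) derive hallucination from calibration and limited data. Karpowicz (2025) locates an obstruction in aggregation, using the characterization of Green and Laffont (1977). With private values, that obstruction can be softened by giving up a little efficiency or a little balance (Nath and Sandholm, 2019; Guo, 2026). Compression is harmless there. The softmax of the summed valuations is truthful under suitable transfers, however many components contribute (Huang and Kannan, 2012).

### 2.2 Interdependent Values

The closest result is due to Jehiel, Meyer-ter-Vehn, Moldovanu and Zame (2006). With multidimensional signals and generic interdependent valuations, every deterministic ex post truthful rule is constant. Our Lemma 7 is a version of their argument about decision boundaries, made uniform over all pairs of lotteries. The integrability condition we use goes back to Jehiel and Moldovanu (2001). Feng, Niemeyer and Wu (2023) prove a deterministic impossibility without transfers. Positive results are known for structured valuations (Bikhchandani, 2006; Eden et al., 2019).

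Arguments about boundaries do not cover language models, whose response distributions can vary continuously. We bound the dimension of that variation.

### 2.3 Bottlenecks

Lower bounds on the dimension of a message space are classical (Mount and Reiter, 1974; Reichelstein and Reiter, 1988; Nisan and Segal, 2006). They concern a prescribed goal, such as efficiency. Our bound applies to every nonconstant rule. In neural networks, narrow representations have been studied through the softmax bottleneck (Yang et al., 2018) and superposition (Elhage et al., 2022).

### 2.4 Mathematical Tools

We count free functions using differential algebra (Ritt, 1950; Kolchin, 1973), in the tradition of Ostrowski (1920). Inverting a generic linear differential operator by another differential operator is an idea of Gromov (1986, §2.3.8). Lemma 2 follows the infinite-codimension argument of Tougeron (1972).

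## 3 Main Contributions

**Truthful aggregation cannot compress.** Theorem 1 gives a dimension bound for every vocabulary and every linear accounting rule. It assumes no continuity of the decoder or the transfers.

**Superposition is an obstruction.** Theorem 2 extends the result to approximate truthfulness. For linear writes, the tolerance is uniform over all weight matrices, decoders and accounts.

**The threshold is exact.** Theorem 3 constructs strictly truthful mechanisms at the first width that Theorem 1 allows.

## 4 Theoretical Framework

### 4.1 The Auction with Interdependent Knowledge

There are $n\ge2$ components. Component $i$ holds a state $\theta_i\in[-1,1]^{d_i}$ with $d_i\ge2$. Put $N=\sum_i d_i$ and $\Theta=[-1,1]^N$. The letters $a,b$ index scalar coordinates, and $B_i$ is the block of coordinates belonging to $i$.

The vocabulary is $\{0,\dots,k\}$, with $V=k+1\ge2$. Its elements may be tokens or whole responses. A *valuation profile* is a map $v=(v_1,\dots,v_n)\in C^\infty(\Theta,\mathbb R^{nk})$, where $v_{iy}(\theta)$ is component $i$'s value for token $y$ relative to token $0$.

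**Definition 1 (Mechanism).** An *accounting rule* is a linear subspace $\mathcal P\subseteq\mathbb R^n$, of dimension $s$. A *mechanism* consists of Borel maps
$$q:\Theta\to\Big\{q\in\mathbb R_+^k:\sum_yq_y\le1\Big\},\qquad p:\Theta\to\mathcal P,$$
giving the response distribution and the transfers. If component $i$ reports $x$ in state $\theta$, it receives
$$u_i(x;\theta)=v_i(\theta)\cdot q(x,\theta_{-i})-p_i(x,\theta_{-i}).$$
The mechanism is *$\varepsilon$-truthful* if
$$u_i(x;\theta)\le u_i(\theta_i;\theta)+\varepsilon\qquad\text{for all }i,x,\theta.\tag{1}$$
It is *truthful* if $\varepsilon=0$, and *strictly truthful* if, in addition, $\theta_i$ is the only best report.

This is ex post incentive compatibility. When $v_i$ depends on $\theta_i$ alone, it is the truthfulness property of Karpowicz (2025).

### 4.2 Encoders and Decoders

Call a set *thin* if countably many smooth hypersurfaces cover it.

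**Definition 2 (Tame Encoder).** A Borel map $\phi:\Theta\to\mathbb R^D$ is a *tame encoder of width $D$* if it is smooth and of locally constant rank on an open set $\Omega$ with thin complement in $\Theta$. It is *additive* if $\phi(\theta)=\sum_i\phi^{(i)}(\theta_i)$. A mechanism *passes through* $\phi$ if $q=g\circ\phi$ for some Borel decoder $g$.

Some restriction on $\phi$ is necessary, since a Borel map can store all of $\theta$ in the digits of one number. Lemma 8 shows that ordinary networks are tame. Unless stated otherwise, the transfers may depend on all of $\theta$.

### 4.3 Generic Valuations

The *jet* $j^Rv(\theta)$ is the list of derivatives of $v$ at $\theta$ up to order $R$. It lies in a finite-dimensional vector space $J^R$.

**Definition 3 (Generic Property).** A property holds for *generic* $v$ if there are an $R$ and a closed semialgebraic set $\Sigma\subset J^R$ of codimension greater than $N$ such that it holds whenever $j^Rv(\theta)\notin\Sigma$ for all $\theta\in\Theta$.

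A finite conjunction of generic properties is generic.

**Lemma 1.** *The profiles whose jets avoid $\Sigma$ form an open dense set. For every $v^0$ and $R'\ge R$, this set contains $v^0+P$ for Lebesgue-almost every polynomial profile $P$ of degree at most $R'$.*

*Proof.* Openness follows from the compactness of $\Theta$. The map $(\theta,P)\mapsto j^R(v^0+P)(\theta)$ is a submersion, so the preimage of $\Sigma$ is covered by finitely many manifolds of codimension greater than $N$. Their projections to the space of polynomials are null sets. Density follows. ∎

A *differential polynomial* $\Delta[v]$ is a real polynomial in finitely many derivatives of $v$.

**Lemma 2.** *If $\Delta\ne0$, then the zero set of $\Delta[v]$ is thin for generic $v$.*

*Proof.* Let $\Delta$ have order $r$. Let $\Sigma_\ell\subset J^{r+\ell}$ be the algebraic set on which all its total derivatives of order at most $\ell$ vanish. For $\ell'>\ell$, the set $\Sigma_{\ell'}$ lies in the preimage of $\Sigma_\ell$.

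Let $C$ be an irreducible component of $\Sigma_\ell$. By interpolation, choose a polynomial $v$ whose jet at $0$ lies in $C$ and for which $\Delta[v]\ne0$ at another point. Then $\Delta[v]$ is a nonzero polynomial, so it has a nonzero derivative at $0$. For large $\ell'$, therefore, $\Sigma_{\ell'}$ meets the irreducible preimage of $C$ in a proper algebraic subset, which has smaller dimension. There are finitely many components, so the codimension of $\Sigma_\ell$ tends to infinity.

Hence, for generic $v$, every zero of $\Delta[v]$ has finite order. At such a zero some $\partial^\alpha\Delta[v]$ vanishes with nonzero gradient. These conditions define countably many hypersurfaces. ∎

### 4.4 Counting Free Functions

A *differential field* is a field containing $\mathbb R$ with commuting $\mathbb R$-linear derivations $\partial_1,\dots,\partial_N$. For a finite tuple $x$, let $\mathbb R\langle x\rangle$ be the subfield generated by $x$ and its derivatives. An element is *differentially algebraic* over a differential subfield if it satisfies a nontrivial polynomial differential equation with coefficients there. A tuple is *differentially independent* if it satisfies no such equation over $\mathbb R$.

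Write $\delta(x)$ for the differential transcendence degree of $\mathbb R\langle x\rangle$ over $\mathbb R$. Informally, it is the number of free functions of $N$ variables in $x$. We use two standard facts (Ritt, 1950; Kolchin, 1973).

**(F1)** The degree $\delta$ depends only on the generated field and is monotone under inclusion. Adjoining an element raises it by at most one, and by zero if the element is differentially algebraic over the field. For a differentially independent tuple, $\delta$ equals its length.

**(F2)** Suppose a differential polynomial $F$ over a differential field vanishes on every solution of a system of polynomial differential equations, in every differential extension field. Then a power of $F$ lies in the ideal generated by the equations and their derivatives.

If $F$ and the equations are homogeneous linear, that ideal is generated by linear forms and is prime. Comparing terms of degree one then shows that $F$ is itself a linear combination of the equations and their derivatives.

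**Lemma 3.** *Let $B$ be a set of coordinates. If the matrix $(\partial_ax)_{a\in B}$ has rank $r<|B|$, then $\delta(x)\le r$.*

*Proof.* Choose $r$ entries $x'$ whose $B$-gradients span those of $x$. There is a nonzero operator $X=\sum_{a\in B}c_a\partial_a$, with $c_a\in\mathbb R\langle x'\rangle$, that annihilates $x'$. It then annihilates every entry of $x$, so each entry is differentially algebraic over $\mathbb R\langle x'\rangle$. ∎

## 5 The Impossibility Theorem

**Theorem 1 (Impossibility of Truthful Compression).** *Fix $d_1,\dots,d_n$, $V$ and $\mathcal P$. For generic $v$ the following holds. If a truthful mechanism passes through a tame encoder $\phi$ of width $D$, then $q$ is constant almost everywhere in each of these cases:*

- *(a) $\min\{D,V-1\}+s<N$;*
- *(b) $D<N$, and the transfers are bounded Borel functions of $\phi$;*
- *(c) $D<N$, and $\phi$ is additive.*

*The same holds for mechanisms defined on any smaller cube in $\Theta$.*

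The generic set is fixed first, so the encoder, decoder and transfers may all be tailored to $v$. Case (b) covers communication protocols with any number of rounds and bounded transfers. Take $\phi$ to be the transcript of an ex post equilibrium. If it is tame and has fewer than $N$ coordinates, the answer does not depend on it.

The proof has four steps. Truthfulness gives a linear differential system. A count of free functions shows that its solutions in differential fields cannot compress. We then exclude jumps. Finally, we transfer the algebraic conclusion to measurable solutions by building a differential field on the set where the response varies.

### 5.1 Step I: Truthfulness as a Linear System

**Lemma 4.** *The transfers of an $\varepsilon$-truthful mechanism, with $\varepsilon\le1$, can be replaced by transfers in $\mathcal P$ that give the same incentives and are bounded by a constant depending only on $v$ and $\mathcal P$. A truthful mechanism with bounded transfers satisfies, as distributions in the open cube,*
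$$\partial_ap_i=v_i\cdot\partial_aq\qquad(a\in B_i).\tag{2}$$
*So does every weak-∗ limit of uniformly bounded $\varepsilon$-truthful mechanisms as $\varepsilon\to0$.*

*Proof.* Let $E_i$ be the operator that sets $\theta_i=0$. By (1), $|(1-E_i)p_i|\le2\sup|v_i|+1$. For $T\subseteq\{1,\dots,n\}$ put
$$p^T=\prod_{i\in T}(1-E_i)\prod_{i\notin T}E_i\,p.$$
These terms sum to $p$. Each takes values in $\mathcal P$, depends only on the states in $T$, and has bounded entries at the indices in $T$.

Choose a linear map $\Lambda_T:\mathcal P\to\mathcal P$ that preserves the entries in $T$ and depends only on them. Then $\tilde p=\sum_T\Lambda_Tp^T$ is bounded. The difference $\tilde p_i-p_i$ involves only terms with $i\notin T$, so it does not depend on $\theta_i$.

Next, apply (1) to the report $\theta_i+he_a$ and integrate against a nonnegative test function. For fixed small $h$, the inequality passes to weak-∗ limits. With $\varepsilon=0$, divide by $|h|$ and let $h\to0$ from each side. This proves (2) on nonnegative test functions, which span all test functions. ∎

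Differentiating (2) and comparing mixed derivatives gives
$$\partial_bv_i\cdot\partial_aq=\partial_av_i\cdot\partial_bq\qquad(a,b\in B_i).\tag{3}$$

### 5.2 Step II: A Truthful Mechanism Contains $N$ Free Functions

**Lemma 5.** *Let $v,q,p$ satisfy (2) in a differential field, with the $nk$ entries of $v$ differentially independent. If some $\partial_aq_y\ne0$, then $\delta(q,p)\ge N$.*

*Proof.* Let $\rho_i$ be the rank of $(\partial_aq)_{a\in B_i}$, and let $m_i=\min\{\rho_i,d_i-1\}$. We first show that
$$\sum_im_i\le\delta(q).\tag{4}$$

Fix $i$ and choose a set $Y$ of $m_i$ tokens for which the $B_i$-gradients of the $q_y$ are independent. Since $m_i<d_i$, some nonzero $X=\sum_{b\in B_i}c_b\partial_b$ with coefficients in $\mathbb R\langle q\rangle$ annihilates $q_y$ for all $y\in Y$. Multiply (3) by $c_b$ and sum over $b$:
$$\sum_{y\in Y}(Xv_{iy})\,\partial_aq_y=\sum_{y\notin Y}\big[(\partial_av_{iy})\,Xq_y-(Xv_{iy})\,\partial_aq_y\big]\qquad(a\in B_i).$$
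By Cramer's rule, each $Xv_{iy}$ with $y\in Y$ lies in the differential field generated by $q$ and the entries of $v_i$ outside $Y$. So $m_i$ entries of $v_i$ are differentially algebraic over that field. By (F1),
$$nk\le\delta(q,v)\le\delta(q)+\sum_i(k-m_i),$$
which is (4).

Suppose $\rho_i<d_i$ for some $i$. Lemma 3 gives $\delta(q)\le\rho_i=m_i$. By (4), $m_j=0$ for every $j\ne i$, and hence $\rho_j=0$ because $d_j\ge2$. Lemma 3 applied to $B_j$ gives $\delta(q)=0$. Then (4) forces $\rho_i=0$ as well, contrary to the hypothesis.

Thus $\rho_i=d_i$ for every $i$. Equation (2) now expresses $d_i$ entries of $v_i$ through its other entries and $\mathbb R\langle q,p\rangle$. Therefore $nk\le\delta(q,p)+nk-N$. ∎

**Lemma 6.** *There is a nonzero differential polynomial $\Delta$ with the following property. Let $v,q,p$ satisfy (2) and the linear equations defining $\mathcal P$ in any differential field, and suppose $\Delta[v]\ne0$. Then every $\partial_aq_y$ vanishes, provided one of the following holds:*

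- *(A) the Jacobian of $q$ has rank less than $N-s$;*
- *(B) the Jacobian of $(q,p)$ has rank less than $N$;*
- *(C) the gradients of the $q_y$ lie in the span of the gradients of $N-1$ elements $\phi_j$, which satisfy $\partial_a\partial_b\phi_j=0$ whenever $a,b$ lie in different blocks.*

*Proof.* First let $v$ be differentially independent. In case (A), Lemma 3 gives $\delta(q,p)\le\delta(q)+s<N$. In case (B), it gives $\delta(q,p)<N$ directly. In case (C), each $\phi_j$ is differentially algebraic over $\mathbb R$. A nonzero operator $\sum_ac_a\partial_a$ with coefficients in $\mathbb R\langle\phi\rangle$ annihilates all the $\phi_j$, and hence $q$. So $\delta(q)=0$ and $\delta(q,p)\le n<N$. In each case Lemma 5 gives the conclusion.

Each condition is a polynomial differential system. For (A) and (B), set the relevant minors to zero. For (C), take the $\phi_j$ and the coefficients of the linear combinations as further unknowns. Apply (F2) over $\mathbb R\langle v\rangle$ and clear denominators. We obtain identities expressing $\Delta[v](\partial_aq_y)^e$, for some $e\ge1$, as a combination of the equations and their derivatives with polynomial coefficients. Taking a product gives one $\Delta$ for all cases and indices. These identities remain valid in every differential field. ∎

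### 5.3 Step III: There Are No Walls

A *wall* is a nonempty smooth hypersurface $H$ in the open cube, with normal $\xi$, together with a unit vector $c\in\mathbb R^k$, such that
$$\xi_a\,\partial_b(c\cdot v_i)=\xi_b\,\partial_a(c\cdot v_i)\quad\text{on }H,\qquad\text{for all }i\text{ and }a,b\in B_i.\tag{5}$$

**Lemma 7.** *A generic profile has no walls.*

*Proof.* Let $M_R=\binom{R+N-1}{N-1}$, the dimension of the space of $R$-jets of one function of $N-1$ variables.

Suppose first that at some point of a wall, $\xi_a\ne0$ and $\xi_{a'}\ne0$, where $a\in B_i$, $a'\in B_j$ and $i\ne j$. In coordinates centered there, write $H$ as the graph of a function $h$ giving coordinate $a$, and normalize $\xi_a=1$. Choose $b\in B_i\setminus\{a\}$ and $b'\in B_j\setminus\{a'\}$. The fields
$$T=\xi_a\partial_b-\xi_b\partial_a,\qquad T'=\xi_{a'}\partial_{b'}-\xi_{b'}\partial_{a'}$$
are tangent to $H$ and nonzero at the point. By (5), the functions $T(c\cdot v_i|_H)$ and $T'(c\cdot v_j|_H)$ vanish.

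Fix $c$ and the $R$-jet of $h$. The $(R-1)$-jets of these two functions depend linearly on $j^Rv$, with coefficients polynomial in the fixed data. This linear map is onto. Indeed, $c\cdot v_i|_H$ and $c\cdot v_j|_H$ can be prescribed independently, and $Tu=f$ is locally solvable for every $f$, as is $T'u=f$. The union of the kernels, over all choices of the data, is therefore a semialgebraic set of codimension at least $2M_{R-1}-M_R-k$. This tends to infinity with $R$.

Otherwise, near any point of the wall the normal lies in a single block $B_i$. Then $h$ depends on only $d_i-1\le N-3$ variables. Using $T$ alone gives codimension at least $M_{R-1}-O(R^{N-3})-k$, which also tends to infinity.

For large $R$, let $\Sigma$ be the closure of the union of these sets over the finitely many choices of indices. Closure does not increase semialgebraic dimension. ∎

### 5.4 Step IV: Proof of Theorem 1

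Take $\Delta$ from Lemma 6. By Lemmas 2 and 7, we may assume that $\{\Delta[v]=0\}$ is thin and that $v$ has no walls. In cases (a) and (c), make the transfers bounded by Lemma 4.

Let $X$ be a smooth vector field on an open subset of $\Omega$ with $X\phi=0$. The constant rank theorem gives, as distributions,
$$Xq=0,\qquad\text{and in case (b) also}\quad Xp=0.\tag{6}$$
From here on we use only that $(q,p)$ is bounded, that $p$ takes values in $\mathcal P$, and that (2) and (6) hold. The argument is the same on any cube.

Let $S$ be the support of the distribution $dq$ in the open cube. Suppose that $S\ne\emptyset$.

*No nonempty relatively open part of $S$ is thin.* Each hypersurface is a countable union of compact pieces. If an open part of $S$ were thin, Baire's theorem would give a point of $S$ near which $S$ lies in a single hypersurface $H$. Locally, $q$ is then almost everywhere constant on each side of $H$. The two constants differ, because the point belongs to $S$. Hence $\partial_aq$ equals their difference times $\xi_a$ times surface measure, where $\xi$ is the unit normal. Substituting in (3) gives a wall, a contradiction.

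*Choice of a neighborhood.* Consequently some point of $S$ lies in $\Omega$ and has $\Delta[v]\ne0$. Let $r$ be the rank of $\phi$ there. Choose a neighborhood $O$ of that point and smooth fields $X_1,\dots,X_{N-r}$ spanning $\ker d\phi$ on $O$. Shrink $O$ until three functions are nowhere zero on it: $\Delta[v]$, some $r\times r$ minor of $d\phi$, and some maximal minor of the coefficient matrix of the $X_j$.

*A differential field on $S$.* Let $I\subset C^\infty(O)$ be the ideal of functions vanishing on $S\cap O$. If a member of $I$ had nonzero gradient at a point of $S\cap O$, then $S$ would be thin near that point. So $I$ is closed under differentiation, and its members vanish to infinite order on $S\cap O$.

The ring $\mathcal A=C^\infty(O)/I$ is nonzero, has no nonzero nilpotents, and inherits the derivations. Its localization $\mathbb K$ at a minimal prime ideal $\mathfrak m$ is therefore a field. The derivations extend to $\mathbb K$ by the quotient rule. The three nowhere-zero functions are units of $\mathcal A$, so they remain nonzero in $\mathbb K$.

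*The algebraic conclusion.* Use linear coordinates $z$ on $\mathbb R^k\times\mathcal P$. Regard (2), together with (6) for the $X_j$, as a homogeneous linear system over $\mathbb K$ in the unknown $z$. Consider any solution in a differential extension of $\mathbb K$.

- In case (a), the Jacobian of its $q$-part has rank at most $\min\{r,k\}<N-s$, so (A) holds.
- In case (b), its whole Jacobian has rank at most $r<N$, so (B) holds.
- In case (c), the gradients of its $q$-part lie in the span of the gradients of $r<N$ coordinates of $\phi$, so (C) holds.

By Lemma 6 and the linear form of (F2), each symbol $\partial_aq_y$ is a $\mathbb K$-linear combination of the equations and their derivatives.

*Return to distributions.* Clear denominators and lift the coefficients to $C^\infty(O)$. There is an $f\in C^\infty(O)$ whose class lies outside $\mathfrak m$ such that each $f\partial_aq_y$ is a smooth combination of the equations and their derivatives, up to terms with coefficients in $I$. Apply these operator identities to the actual mechanism $z=(q,p)$. The equations drop out, leaving finite sums
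$$f\,\partial_aq_y=\sum_{\alpha,j}e_{\alpha j}\,\partial^\alpha z_j,\qquad e_{\alpha j}\in I.\tag{7}$$

Choose smooth cutoffs $\chi_\tau$ that equal one near $S$, are supported within distance $\tau$ of $S$, and satisfy $|\partial^\beta\chi_\tau|\le C_\beta\tau^{-|\beta|}$. Multiplication by $\chi_\tau$ does not change the left side of (7), which is supported on $S$. Each $e_{\alpha j}$ vanishes to infinite order on $S\cap O$, so $\chi_\tau e_{\alpha j}\to0$ with all derivatives on compact subsets of $O$. Letting $\tau\to0$ gives $f\,dq=0$ on $O$.

Thus $f$ vanishes on $S\cap O$, and its class in $\mathcal A$ is zero. This contradicts the choice of $f$. So $S$ is empty, and $q$ is constant almost everywhere. ∎

## 6 Superposition in Transformer Architectures

### 6.1 Networks Are Tame Encoders

**Lemma 8.** *A map is tame if it is computed by a finite sequence of sign tests and real-analytic operations, each applied within its open domain.*

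*Proof.* On a connected open set, an analytic function either vanishes identically or has a thin zero set, since its zeros then have finite order. Start with the open cube. At each sign test, and on each connected component, remove the zero set of the tested function unless it vanishes identically. What remains is open, and the outcome of the test is locally constant there. By induction, the map is analytic on an open set with thin complement. On each component, finally remove the zero set of a largest minor of the Jacobian that is not identically zero. ∎

This covers attention, softmax, ReLU, GELU, stabilized layer normalization and top-$k$ routing, at any depth.

In a transformer block, let $\theta_i$ be the context vector of a head or the hidden activation of the feedforward layer. The block writes $\phi(\theta)=\sum_iW_i\theta_i$ into the residual stream. We say that it is in *superposition* if $N>D$. The micro-transformer of Karpowicz (2025) has $N=2+2+6$ and $D=5$. A conventional block has $N=5D$. Theorem 1(c) applies to both. Later layers and any reasoning performed on the stream belong to the decoder, which is arbitrary.

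### 6.2 The Impossibility Theorem for Transformers

A trained network satisfies no equation exactly, so the obstruction should tolerate small errors. Define the *responsiveness* of a mechanism as $\mathbb E|q(\theta)-q(\theta')|$, where $\theta,\theta'$ are independent and uniform on $\Theta$.

**Theorem 2 (Impossibility under Superposition).** *For generic $v$ and every $\eta>0$, there is an $\varepsilon>0$ such that every $\varepsilon$-truthful mechanism passing through any linear encoder of width $D<N$ has responsiveness less than $\eta$. The same holds for each fixed tame encoder covered by Theorem 1(a) or (c), with $\varepsilon$ allowed to depend on that encoder.*

*Proof.* Suppose otherwise. Take $\varepsilon_\nu$-truthful mechanisms $(q^\nu,p^\nu)$ with $\varepsilon_\nu\to0$ and responsiveness at least $\eta$. By Lemma 4, we may assume that they are uniformly bounded and converge weak-∗ to a solution $(q,p)$ of (2).

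For a fixed encoder, (6) passes to the limit. For varying linear encoders, choose unit vectors in their kernels and pass to a subsequence converging to a unit vector $e$. Then $\partial_eq=0$, which is (6) for the orthogonal projection along $e$, an additive encoder of width $N-1$. In both cases Section 5.4 shows that $q$ is constant.

It remains to exclude oscillation. Fix $i$ and consider the regret
$$r_\nu(x,\theta)=u_i^\nu(\theta_i;\theta)-u_i^\nu(x;\theta)\ge-\varepsilon_\nu.$$
Let $\bar v_i(\theta_{-i})$ be the average of $v_i$ over $\theta_i$. For an independent uniform report $x$, the transfers cancel in expectation, and
$$\mathbb E\,r_\nu=\mathbb E\big[(v_i-\bar v_i)\cdot q^\nu\big]\longrightarrow0.$$
Hence $r_\nu\to0$ in $L^1$. The regrets are uniformly bounded, so the convergence also holds in $L^2$.

Take independent uniform reports $x,x'$ and own states $t,t'$, and suppress $\theta_{-i}$. The alternating sum of the four regrets equals, up to sign,
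$$\big(v_i(t)-v_i(t')\big)\cdot h_\nu,\qquad h_\nu=q^\nu(x)-q^\nu(x').$$
Squaring and averaging gives $\mathbb E[h_\nu^\top C_i(\theta_{-i})h_\nu]\to0$, where $C_i$ is the covariance matrix of $v_i(\cdot,\theta_{-i})$.

Fix $a\in B_i$. If $C_i(\theta_{-i})$ is singular, the Wronskian $\det(\partial_a^jv_{iy})_{j,y=1}^k$ vanishes on the whole fiber over $\theta_{-i}$. By Lemma 2 and Fubini's theorem, for generic $v$ this happens only on a null set of fibers. So $h_\nu\to0$ in measure, and by boundedness in $L^1$. Replacing the blocks of $\theta$ by those of $\theta'$ one at a time shows that the responsiveness tends to zero, a contradiction. ∎

The conclusion has a factual consequence. Suppose the correct token is a Borel function $T(\theta)$ and that $\theta$ has a density. A truthful mechanism covered by Theorem 1 answers independently of $\theta$. It is therefore wrong with probability at least
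$$1-\max_y\Pr[T(\theta)=y],$$
even though its components jointly know the answer.

## 7 The Threshold Is Exact

**Theorem 3 (Truthfulness at the Threshold).** *Suppose $\min\{D,V-1\}+s\ge N$.*

1. *For generic $v$ that is analytic, every nonempty open subset of $\Theta$ contains a cube carrying a strictly truthful mechanism that passes through a tame encoder of width $D$.*
2. *For every $R\ge1$, a nonempty open set of polynomial profiles of degree at most $R$ admits such a mechanism on all of $\Theta$.*
3. *If $\min\{D,V-1\}+s>N$, then statement 1 holds without analyticity.*

By Lemma 1, the dichotomy is complete for polynomial valuations of large degree. Almost every profile forces a constant response through width $D$ if and only if $\min\{D,V-1\}+s<N$.

*Proof.* Hold all but $k'=N-s$ coordinates of $q$ fixed, and omit them from the notation. Put $Z=\mathbb R^{k'}\times\mathcal P$. For $z=(q,p)\in Z$, define the linear functional $w_i(\theta)z=v_i(\theta)\cdot q-p_i$. Equation (2) reads $\mathcal Lz=0$, where
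$$(\mathcal Lz)_a=w_i\,\partial_az\qquad(a\in B_i).$$

*A sufficient condition.* Suppose a smooth $z$ satisfies $\mathcal Lz=0$ near $\theta^*$, and that
$$(\partial_bw_i)(\partial_az)=\mathbf 1_{a=b}\quad\text{at }\theta^*\qquad(a,b\in B_i).\tag{8}$$
Differentiating $\mathcal Lz=0$ gives $w_i\,\partial_a\partial_bz=-\mathbf 1_{a=b}$ at $\theta^*$. On a small cube, therefore, each payoff $x\mapsto w_i(\theta)z(x,\theta_{-i})$ is strictly concave, and it is stationary at $x=\theta_i$.

Multiply $z$ by a small positive number and add the uniform distribution to $q$. The result is a strictly truthful mechanism. Its $k'\le D$ varying probabilities serve as the encoder. This encoder is tame if $z$ is analytic. If $z$ is only smooth, pass to a smaller cube on which the encoder has constant rank.

*Nondegenerate states.* Fix $a_i\in B_i$ for each $i$. Call a state *nondegenerate* if:

- (N1) the $N$ functionals $w_i$ and $\partial_aw_i$, for all $i$ and $a\in B_i\setminus\{a_i\}$, form a basis of $Z^*$;
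- (N2) for each $i$, the $d_i+1$ functionals $w_i$ and $\partial_aw_i$, $a\in B_i$, are independent.

Each condition holds for some $1$-jet. For (N1), choose a set $G$ of $s$ indices such that $(p_i)_{i\in G}$ are coordinates on $\mathcal P$. Set $v_i=0$ for $i\in G$, and let the $q$-parts of the other $N-s$ functionals form a basis. For (N2), if $s<n$ then $k'\ge d_i+1$, and we choose independent $q$-parts. If $s=n$ then $k'\ge d_i$, and we choose the $\partial_av_i$ independent. This suffices because $w_i$ alone has a nonzero transfer part.

By Lemma 2, for generic $v$ the degenerate states form a thin set. Take an interior nondegenerate state and translate it to $0$.

*An approximate solution.* We construct a quadratic $z^0$ with $z^0(0)=0$. By (N2), choose its first derivatives so that (8) and $\mathcal Lz^0(0)=0$ hold. Choose its second derivatives so that, at $0$,
$$w_i\,\partial_a\partial_bz^0=-(\partial_bw_i)(\partial_az^0)\qquad(a\in B_i,\ \text{all }b).$$
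If $a,b$ share a block, the conditions for $(a,b)$ and $(b,a)$ coincide by (8). If they lie in blocks $i\ne j$, the two conditions involve $w_i$ and $w_j$, which are independent by (N1). So the choice is possible, and $f=-\mathcal Lz^0$ is $O(|\theta|^2)$.

*The correction.* To solve $\mathcal Lz'=f$, it is enough to find $z'$ and $U=(U_1,\dots,U_n)$ with
$$w_iz'=U_i,\qquad(\partial_aw_i)z'=\partial_aU_i-f_a\qquad(a\in B_i).\tag{9}$$
Let $t$ be the sum of the coordinates $a_1,\dots,a_n$, and let $\zeta$ consist of all coordinates except $a_1$. In the variables $(t,\zeta)$, each $\partial_{a_i}$ contains $\partial_t$ with coefficient one, and no other $\partial_a$ contains it.

By (N1), the equations $w_iz'=U_i$ and those with $a\ne a_i$ determine $z'$ as a linear combination of $U$, $\partial_\zeta U$ and $f$, with analytic coefficients. The remaining $n$ equations become
$$\partial_tU=A\,\partial_\zeta U+BU+Cf.$$
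The Cauchy–Kovalevskaya theorem states that such an analytic system has a unique analytic solution near $0$ with $U=0$ on $t=0$.

Suppose the lowest nonzero homogeneous part $P$ of $U$ had degree at most two. It would satisfy $\partial_tP=A(0)\partial_\zeta P$ and vanish on $t=0$, forcing $P=0$. So $U=O(|\theta|^3)$ and $z'=O(|\theta|^2)$. Hence $z=z^0+z'$ satisfies $\mathcal Lz=0$ and (8). This proves statement 1.

*An open set of polynomials.* Start from an affine profile that is nondegenerate at $0$. Adjoin the coefficients of a perturbation of degree at most $R$ to the variables $\zeta$. Keep $z^0$ fixed and solve (9) for the perturbed operator, with $f=-\mathcal Lz^0$. The solution is jointly analytic in the state and the coefficients. So strict concavity holds on one cube $[-r,r]^N$ for all small perturbations. Rescaling this cube to $\Theta$ is a linear automorphism of the space of polynomials, which proves statement 2.

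*Smooth valuations.* Now let $k'=N-s+1$ coordinates vary. The formal adjoint of $\mathcal L$ is
$$\mathcal L^*\psi=-\sum_i\sum_{a\in B_i}\partial_a(\psi_aw_i).$$
Suppose $\mathcal L^*\psi=0$ in a differential field in which $v$ is differentially independent. The transfer components of this equation express each divergence $\sum_{a\in B_i}\partial_a\psi_a$, $i\in G$, through the divergences of the blocks outside $G$. Hence the $\psi_{a_i}$ with $i\in G$ are differentially algebraic over the other entries, and $\delta(\psi)\le N-s$.

If $\psi_a\ne0$ for some $a\in B_i$, the token components make every $v_{iy}$ differentially algebraic over $\psi$ and the $v_j$ with $j\ne i$. Then $nk'\le N-s+(n-1)k'$, which is false. So $\psi=0$.

By the linear form of (F2), there are a nonzero differential polynomial $\Delta'$ and a linear differential operator $\mathcal M$, with coefficients polynomial in the jets of $v$, such that $\mathcal M\mathcal L^*=\Delta'[v]$. Taking adjoints gives $\mathcal L\mathcal M^*=\Delta'[v]$.

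By Lemma 2, choose $\theta^*$ where $\Delta'[v]\ne0$ and the first $N-s$ tokens are nondegenerate. Apply the analytic construction to a Taylor polynomial of $v$ at $\theta^*$, using those tokens, and call the result $z^1$. Then
$$z=z^1-\mathcal M^*\big(\mathcal Lz^1/\Delta'[v]\big)$$
solves $\mathcal Lz=0$. The order of $\mathcal M$ is fixed, and $\mathcal Lz^1$ vanishes at $\theta^*$ to an order exceeding the degree of the Taylor polynomial. For large degree the correction is $O(|\theta-\theta^*|^2)$, so (8) still holds. This proves statement 3. ∎

If all tokens have strictly positive values before normalization, scaling $z$ down also makes every payoff positive. Truthfulness, conservation and participation then coexist at width $N-n+1$. We make no claim that these mechanisms are optimal.

## 8 Discussion and Speculations

### 8.1 Escaping Impossibility: Width

A longer response or a larger vocabulary cannot repair a narrow stream. An auditor that sees the uncompressed reports and sets the transfers can save one dimension per component, and none if the writes are additive. This supports the proposal that disentangled representations offer an escape, and says how much room they need.

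### 8.2 Escaping Impossibility: Aligned Valuations

Private valuations are exceptional, as the example shows. So are identical valuations, for which choosing the commonly preferred token is truthful without transfers. Arbitrarily small perturbations of either kind fall under Theorem 1, although the gain from misreporting is then small as well. Whether training keeps components close to these exceptions is an empirical question.

### 8.3 Scope and Open Questions

The theorems concern the auction model. They treat component states as free coordinates, whereas the activations produced by natural inputs may occupy a smaller set. An incentive to misreport also does not make any particular answer false.

We give no explicit bound on the jet order $R$ or the tolerance $\varepsilon$. For nonlinear encoders the tolerance must in general depend on the encoder, since the index of a cell in a fine grid is a tame encoder of width one. Two cases remain open: Lipschitz encoders and decoders without tameness, and existence for smooth, nonanalytic valuations exactly at the threshold.

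## 9 Summary

We asked whether the obstruction in the auction of ideas survives interdependent knowledge and a free choice of accounting. For generic valuations it does, and truthfulness alone is enough to produce it. A responsive truthful mechanism needs $\min\{D,V-1\}+s\ge N$, and this bound is attained. Conservation raises the required width by one. Under additive superposition, no vocabulary, decoder or account makes the mechanism both truthful and responsive.

## References

S. Bikhchandani. Ex post implementation in environments with private goods. *Theoretical Economics*, 1:369–393, 2006.

A. Eden, M. Feldman, A. Fiat, K. Goldner, and A. R. Karlin. Combinatorial auctions with interdependent valuations: SOS to the rescue. arXiv:1903.08384, 2019.

N. Elhage et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.

T. Feng, A. Niemeyer, and Q. Wu. The limits of ex post implementation without transfers. *Theoretical Economics*, 18:463–479, 2023.

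J. Green and J.-J. Laffont. Characterization of satisfactory mechanisms for the revelation of preferences for public goods. *Econometrica*, 45:427–438, 1977.

M. Gromov. *Partial Differential Relations*. Springer, 1986.

M. Guo. Asymptotically optimal public project redistribution without bounded precision: A complex-analytic proof. arXiv:2610.10995, 2026.

Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. In *FOCS*, 2012.

P. Jehiel, M. Meyer-ter-Vehn, B. Moldovanu, and W. R. Zame. The limits of ex post implementation. *Econometrica*, 74:585–610, 2006.

P. Jehiel and B. Moldovanu. Efficient design with interdependent valuations. *Econometrica*, 69:1237–1259, 2001.

A. T. Kalai and S. S. Vempala. Calibrated language models must hallucinate. In *STOC*, 2024.

M. P. Karpowicz. On the fundamental impossibility of hallucination control in large language models. arXiv preprint, 2025.

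E. R. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

K. Mount and S. Reiter. The informational size of message spaces. *Journal of Economic Theory*, 8:161–192, 1974.

S. Nath and T. Sandholm. Efficiency and budget balance in general quasi-linear domains. *Games and Economic Behavior*, 113:673–693, 2019.

N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129:192–224, 2006.

A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift*, 8:241–298, 1920.

S. Reichelstein and S. Reiter. Game forms with minimal message spaces. *Econometrica*, 56:661–692, 1988.

J. F. Ritt. *Differential Algebra*. American Mathematical Society, 1950.

J.-C. Tougeron. *Idéaux de fonctions différentiables*. Springer, 1972.

Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. In *ICLR*, 2018.
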